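# A Short Proof of the Translation Theorems for Stochastic and Bayesian Logic Programs on Safe Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puech and Muggleton gave translations between Bayesian logic programs (BLPs) and stochastic logic programs (SLPs). Their main theorem says that every BLP is matched by an *extended* SLP on ground queries that are *safe*, meaning that their and-or tree repeats no node.

We give a short, self-contained proof in their setting: finite range-restricted programs, finite domains and no evidence. Safety makes the possible worlds of a query a Cartesian product, and one use of the distributive law turns the sum over these worlds into the evaluation rule of the extended SLP. The same identity, with a count of refutations, proves their theorem on restricted BLPs and their converse theorem. The converse translation can produce table entries outside $[0,1]$. Its equality holds even then, as an identity between sums of products, and it is a statement about a Bayesian network whenever the entries are probabilities.

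## 1 Introduction

A BLP assigns probabilities by summing over the possible worlds of a Bayesian network. An SLP assigns them by summing over refutations. [Puech and Muggleton, 2003] state three theorems saying that, after translation, these sums agree on safe ground queries without evidence. The theorems go from restricted BLPs to SLPs, from arbitrary BLPs to extended SLPs, and from SLPs back to BLPs. The second is the main one.

### 1.1 Motivations

That paper prints no proofs, but it indicates a route. A safe query has a singly connected network, in which one can use the independence of parents and Pearl's message passing. To complete this route, one shows that the parents of a node are independent, shows that each parent has the same marginal in the whole network as in its own network, and applies the law of total probability.

We replace these three steps by a single regrouping of a finite sum (Lemma 2). Independence, conditioning and message passing are not needed, and the proof of the main theorem never uses that the table entries are nonnegative or sum to 1. This economy matters for the converse theorem, whose tables can have negative entries.

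The ingredients are classical, and we claim only their arrangement.

- For probability tables, Lemma 2 is the evidence-free case of the propagation rule of [Pearl, 1988]. Obtaining such rules by distributivity is the theme of [Aji and McEliece, 2000].
- Lemma 1 is an inside-probability recursion, close to those of [Cussens, 2000, Section 6] and [Sato and Kameya, 2001]. Its proof uses the skeletons of [Deransart and Małuszyński, 1993].

Both lemmas are proved below. We could not consult the report [Puech, 2003] or the later comparison [Muggleton and Chen, 2008], so our claim of simplicity is measured against the route just described.

### 1.2 Outline

Section 2 gives the definitions and one recursion for each formalism. Section 3 treats the translations from BLPs, including the main theorem (Theorem 2). Section 4 treats the converse. Each theorem is proved by observing that two recursions coincide.

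## 2 Background

Programs are finite and **range-restricted**: each variable in the head of a clause occurs in its body. This is part of the definition of an SLP, and a standing assumption on BLPs in [Kersting and De Raedt, 2001]. Functors and recursion are allowed.

A ground instance of a clause is **live** if its body atoms belong to the least Herbrand model. Instances of different clauses count as different. A **proof** of a ground atom $a$ is a finite tree of ground instances whose root has head $a$, and in which each body atom is the head of a corresponding child. The least Herbrand model consists of the atoms that have a proof. Queries are taken from this model, since other atoms have neither a chance node nor a refutation.

**Definition (safe query):** The *pruned and-or tree* $T_a$ has the or-node $a$ as its root. The root has one and-node for each live instance with head $a$. Below that and-node is a copy of $T_b$ for each occurrence of an atom $b$ in the body. The atom $a$ is *safe* if no atom labels two or-nodes of $T_a$.

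Every atom in the tree of a safe atom is safe. Moreover, **the tree of a safe atom is finite**. Indeed, every or-node has a proof, so it lies at or above an or-node labelled by a fact. There are finitely many facts, all ground, and each labels at most one or-node. So all or-nodes lie on finitely many finite paths from the root. Their atoms can form only finitely many ground instances.

### 2.1 Stochastic Logic Programs

**Syntax:** An SLP $S$ consists of definite clauses, each labelled by a number in $[0,1]$. It is *complete* if the labels of the clauses defining each predicate sum to 1. A ground instance $c$ inherits the label $p_c$ of its clause.

**Semantics:** Fix a selection rule. For a ground atom $a$, the number $P(a/S)$ is the sum, over the SLD-refutations of $a$, of the product of the labels used.

**Lemma 1:** If $T_a$ is finite, then

$$P(a/S)=\sum_{c}\;p_c\prod_{b\in \mathrm{body}(c)}P(b/S), \tag{1}$$

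where $c$ ranges over the live instances with head $a$.

*Proof.* A *skeleton* is a finite tree of program clauses, renamed apart, with one child for each body atom. Its equations identify the head of the root with $a$, and each body atom with the head of the corresponding child.

A refutation determines a skeleton, which records the clause applied to each atom. Since the selection rule is fixed, the skeleton also determines the refutation. Resolution unifies the equations one at a time. Hence a skeleton comes from a refutation exactly when its equations are simultaneously unifiable, that is, when they have a ground solution.

There is at most one ground solution. Working up from the leaves, the ground heads of the children fix the body of a clause, and by range restriction the body fixes all its variables.

Thus refutations of $a$ correspond bijectively to proofs of $a$, with the same labels. A proof of $a$ is a live instance with head $a$, together with a proof of each body atom. Summing over these choices gives (1). ∎

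### 2.2 Bayesian Logic Programs

**Syntax:** In a BLP $B$, each atom $a$ has a finite nonempty domain $D_a$, determined by its predicate. Each clause $h\mid b_1,\dots,b_n$ carries a conditional probability table, and each predicate carries a combining rule.

**Semantics:** Let $a$ be safe, and let $c_1,\dots,c_z$ be the live instances with head $a$. Their body atoms form the set $\mathrm{pa}(a)$ of *parents* of $a$. The combining rule merges their tables into one table $K_a(v\mid u)$, where $v\in D_a$ and $u$ assigns a value $u_b\in D_b$ to each parent $b$. If $z=1$, there is nothing to combine and $K_a$ is the table of $c_1$.

The network built for the query $a$ has as its nodes the set $A_a$ of atoms in $T_a$. A *world* of $a$ is an assignment $x$ of values to $A_a$. Put

$$w_a(x)=\prod_{d\in A_a}K_d\big(x_d\mid x_{\mathrm{pa}(d)}\big),\qquad \mu_a(v)=\sum_{x\,:\,x_a=v}w_a(x).$$

By the definition of a Bayesian network, $\mu_a(v)$ is the probability $P_{B,a}(a=v)$. The two formulas also make sense for tables with arbitrary real entries.

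**Lemma 2:** If $a$ is safe, then for arbitrary real tables

$$\mu_a(v)=\sum_{u}K_a(v\mid u)\prod_{b\in \mathrm{pa}(a)}\mu_b(u_b). \tag{2}$$

*Proof.* By safety, $A_a$ is the disjoint union of $\{a\}$ and the sets $A_b$ for $b\in\mathrm{pa}(a)$. So a world of $a$ with $x_a=v$ is a free choice of one world $x^b$ of each parent $b$. Its weight is $K_a(v\mid u)\prod_b w_b(x^b)$, where $u_b$ is the value that $x^b$ gives to $b$. For fixed $u$, the sum of $\prod_b w_b(x^b)$ over these choices is $\prod_b\mu_b(u_b)$, by distributivity. Now sum over $u$. ∎

### 2.3 Formulation of the problem

We must show that each translation gives the SLP query the value $\mu_a(v)$. Recursions (1) and (2) express the value at an atom through the values at atoms lower in its finite tree. At the bottom of the tree, all products are empty. By induction on the height, **two quantities that satisfy the same such recursion are equal**.

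## 3 From BLPs to SLPs

Write $a(v)$ for the logical atom obtained by giving $a$ the extra argument $v\in D_a$.

### 3.1 Standard Translation for Restricted BLPs

**Definition (standard clauses):** For each clause $h\mid b_1,\dots,b_n$ of $B$, and each entry $p=P(v\mid u_1,\dots,u_n)$ of its table, zero entries included, form the clause

$$p:\quad h(v)\leftarrow b_1(u_1),\dots,b_n(u_n).$$

These clauses make up the SLP $S$. The BLP is *restricted* if each predicate is defined by a single clause. In that case $S$ is its standard translation.

For any $B$, erasing the values turns a proof in $S$ into a proof in $B$. Conversely, giving arbitrary values to the nodes of a proof in $B$ yields a proof in $S$. It follows that:

> (∗) The live instances of $S$ with head $a(v)$ are obtained by choosing a live instance $c_t$ of $B$ with head $a$, and a tuple $u^t$ of values for its body.

In particular, $T_{a(v)}$ is finite whenever $T_a$ is.

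**Theorem 1:** Let $B$ be a restricted BLP with standard translation $S$, and let $G$ be a safe ground query. Then $P(G(v)/S)=P_{B,G}(G=v)$ for every $v\in D_G$.

*Proof.* Let $a$ be an atom of $T_G$. With one clause per predicate, the predicate of $a$ determines the skeleton of any proof of $a$. As seen in Lemma 1, the skeleton determines the proof. So $a$ has exactly one live instance, and $K_a$ is its table. By (∗), recursion (1) reads

$$P(a(v)/S)=\sum_u K_a(v\mid u)\prod_{b\in\mathrm{pa}(a)}P(b(u_b)/S).$$

This is recursion (2). ∎

### 3.2 Extended SLPs

**Definition (extended SLP):** An *extended SLP* $S_e$ is an SLP $S$ with a *combining function* for each predicate. The value $P_e(Q/S_e)$ of a query $Q$ is computed on its pruned and-or tree:

- An or-node whose only live instance is a fact takes its ordinary SLP value, which is the label of that fact.
- An and-node takes the product of the values of its children.
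- Any other or-node takes the result of applying its combining function to its resolvents and their values.

### 3.3 Standard Translation for BLPs

**Definition (standard translation of a BLP):** The extended SLP $S_e$ consists of the standard clauses of $B$ and the following combining functions. By (∗), the resolvents of $a(v)$ are indexed by pairs $(t,u^t)$. If their values are $q_{t,u^t}$, the combining function returns

$$\sum_{u^1,\dots,u^z}K_a(v\mid u^1,\dots,u^z)\prod_{t=1}^{z}q_{t,u^t}. \tag{3}$$

This is Puech and Muggleton's combining function. The index $t$ runs over the live *ground* instances with head $a$, facts included, because these are the inputs of the BLP's combining rule [Kersting and De Raedt, 2001, Section 3.2].

**Theorem 2 (main theorem):** Let $B$ be any BLP with standard translation $S_e$, and let $G$ be a safe ground query. Then $P_e(G(v)/S_e)=P_{B,G}(G=v)$ for every $v\in D_G$.

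*Proof.* Let $a$ be an atom of $T_G$. By safety, each parent of $a$ occurs exactly once in the bodies of $c_1,\dots,c_z$. So choosing $(u^1,\dots,u^z)$ is the same as choosing one assignment $u$ to $\mathrm{pa}(a)$. Each $q_{t,u^t}$ is the product of $P_e(b(u_b)/S_e)$ over the body atoms $b$ of $c_t$. Hence (3) reads

$$P_e(a(v)/S_e)=\sum_u K_a(v\mid u)\prod_{b\in\mathrm{pa}(a)}P_e(b(u_b)/S_e).$$

This also holds when the only live instance is a fact, since both sides are then its label. It is recursion (2). ∎

**Example:** Take two fair Boolean facts $b$ and $c$, and the clauses $a\mid b$ and $a\mid c$, combined by noisy-or. Let each clause make $a$ true with probability $1/2$ when its body is true, and with probability 0 otherwise. The sum over worlds and formula (3) are the same sum, $\frac14\left(\frac34+\frac12+\frac12+0\right)=\frac7{16}$. Without its combining function, the SLP would return $\frac14+\frac14=\frac12$.

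**Remark:** Safety cannot be dropped. Let $b$ be a fair Boolean fact, let $c\mid b$ copy it, and let $a\mid b,c$ be true exactly when $b$ and $c$ agree. The network makes $a$ true with probability 1. The translation evaluates the two occurrences of $b$ separately and returns $1/2$.

## 4 From SLPs to BLPs

**Definition (translation of an SLP):** Give every atom the domain $\{\mathit{true},\mathit{false}\}$ and keep the clauses of $S$. A clause with label $p$ makes its head true with probability $p$ if its whole body is true, and with probability 0 otherwise. The combining rule adds these numbers. Writing $[\,\cdot\,]$ for an indicator,

$$K_a(\mathit{true}\mid u)=\sum_{c}p_c\prod_{b\in\mathrm{body}(c)}[u_b=\mathit{true}],\qquad K_a(\mathit{false}\mid u)=1-K_a(\mathit{true}\mid u), \tag{4}$$

where $c$ ranges over the live instances with head $a$. Call the result $B$.

Puech and Muggleton state the next theorem for complete, non-recursive SLPs. Neither hypothesis is needed for the equality.

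**Theorem 3:** Let $S$ be an SLP with translation $B$, and let $G$ be a safe ground query. Then $P(G/S)=\mu_G(\mathit{true})$. In particular, whenever the tables (4) of the atoms in $T_G$ have entries in $[0,1]$, so that they define a Bayesian network,

$$P(G/S)=P_{B,G}(G=\mathit{true}).$$

*Proof.* Summing (2) over $v$ shows by induction that $\mu_a(\mathit{true})+\mu_a(\mathit{false})=1$ for every atom $a$ of $T_G$.

Now substitute (4) into (2). For each instance $c$, the sum over $u$ factors over the parents of $a$. A parent $b$ in the body of $c$ contributes $\mu_b(\mathit{true})$. Any other parent contributes $\mu_b(\mathit{true})+\mu_b(\mathit{false})=1$. Therefore

$$\mu_a(\mathit{true})=\sum_c p_c\prod_{b\in\mathrm{body}(c)}\mu_b(\mathit{true}).$$

Since safety excludes repeated atoms in a body, this is recursion (1). ∎

**Remark:** Puech and Muggleton assert that completeness keeps the sum in (4) at most 1. This is true if every variable of a clause occurs in its head, because each clause then has at most one instance with a given head. It is false in general. Consider the complete, range-restricted, non-recursive program

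$$1:\ h\leftarrow b(X),\qquad \tfrac12:\ b(0),\qquad \tfrac12:\ b(1).$$

The query $h$ is safe, but $K_h(\mathit{true}\mid\mathit{true},\mathit{true})=2$, so the translation is not a BLP. The equality of Theorem 3 still holds: $\mu_h(\mathit{true})=\frac14(0+1+1+2)=1=P(h/S)$.

No other fixed combining rule repairs this. A probability table that gives $h$ the value 1 here must have $K_h(\mathit{true}\mid u)=1$ for all $u$. Now replace the definition of $b$ by

$$\tfrac14:\ b(0),\qquad \tfrac14:\ b(1),\qquad \tfrac12:\ b(2)\leftarrow c(0),\qquad 1:\ c(1).$$

The atom $h$ has the same two live instances with the same tables, so the rule again gives it probability 1. But now $P(h/S)=1/2$.

## 5 Conclusion and Further Work

For finite range-restricted programs, finite domains and safe ground queries without evidence, the main translation theorem comes down to one observation: the worlds of an atom are tuples of worlds of its parents. Lemma 1 extends this argument to the two theorems about ordinary SLPs. The converse theorem holds in general as an algebraic identity, and as an equality of probabilities whenever its translation yields probability tables.

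We have not treated queries with evidence or with repeated nodes, for which Puech and Muggleton propose a separate translation. The last remark also shows that a converse translation into genuine BLPs, valid for all complete non-recursive SLPs, must change more than the fixed combining rule.

## References

[Aji and McEliece, 2000] S. M. Aji and R. J. McEliece. The generalized distributive law. *IEEE Transactions on Information Theory*, 46(2):325–343, 2000.

[Cussens, 2000] J. Cussens. Stochastic logic programs: sampling, inference and applications. In *Proceedings of UAI 2000*. arXiv:1301.3846.

[Deransart and Małuszyński, 1993] P. Deransart and J. Małuszyński. *A Grammatical View of Logic Programming*. MIT Press, 1993.

[Kersting and De Raedt, 2001] K. Kersting and L. De Raedt. Bayesian logic programs. arXiv:cs/0111058, 2001.

[Muggleton and Chen, 2008] S. Muggleton and J. Chen. A behavioral comparison of some probabilistic logic models. In *Probabilistic Inductive Logic Programming*, LNAI 4911. Springer, 2008.

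[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Puech, 2003] A. Puech. Parameter estimation in extended SLPs. Technical report, Imperial College London, 2003.

[Puech and Muggleton, 2003] A. Puech and S. Muggleton. A comparison of stochastic logic programs and Bayesian logic programs. In *IJCAI-03 Workshop on Learning Statistical Models from Relational Data*, 2003.

[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15:391–454, 2001.
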